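\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newcommand{\F}{\mathcal F}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{On the gain from mixing copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite mixtures are a standard way of enlarging a family of copulas. Khaled and Kohn showed that mixtures of Archimedean copulas, and mixtures of elliptical copulas, miss some copulas because they inherit a symmetry. We ask how much mixing can improve an arbitrary family, symmetric or not.

Suppose that mixtures from a family approximate every $M$-dimensional copula to within $\eps$. In the uniform distance, we prove that single members of the family already do so to within $\eps^{1/2}$, up to a logarithmic factor. The exponent is sharp in every dimension, and a logarithmic factor is unavoidable. In the Wasserstein distance the sharp exponent is $1/M$, and for $M\ge3$ we obtain the exact order. We also find the order of the best accuracy that mixtures of $N$ fixed copulas can attain.
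\end{abstract}

\section{Introduction}

This paper determines how much approximating power a family of copulas can gain when its members are mixed. For a family $\F$ we compare two worst-case errors. One arises when an arbitrary copula is approximated by a single member of $\F$. The other arises when it is approximated by a finite mixture $\sum_r\pi_rG_r$ of members, with no limit on the number of components.

The question comes from \citet{KK}. They approximate any copula density by mixtures of transformed normal densities, whose components need not have uniform margins. They also examine two families whose members are copulas, and both fail: mixtures of Archimedean copulas are exchangeable, and mixtures of elliptical copulas are radially symmetric. One might hope to repair this by breaking the symmetry, for example with reflected or skewed components. For general distributions such a hope is reasonable, since normal distributions are far from dense and yet their mixtures are dense.

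We show that uniform margins place a strict limit on any such repair. In the uniform distance, mixing can at best square the worst-case error, up to logarithms. In the Wasserstein distance it can at best raise the error to the power $M$, where $M$ is the dimension. Both exponents are attained. The upper bounds make no assumption on the family.

We now describe related work. Mixtures of skew-normal copulas were proposed for nonparametric inference by \citet{WWW}. Bernstein copulas \citep{SS} approximate every copula, using more and more building blocks as the degree grows. \citet{TU} recently showed that the closed convex hull of the bivariate associative copulas, which include the Archimedean ones, is nowhere dense even among the Schur concave copulas. These results concern particular families.

For general families there is a qualitative answer. The extreme points of the convex set of copulas are dense in it \citep{MST,GB}. By Milman's converse to the Krein--Milman theorem \citep{Phelps}, a family with dense mixtures must therefore be dense itself. We regard this observation as folklore. It gives no rate, and we know of no earlier bound relating the two errors. The sharp exponents are the contribution of this paper.

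Each upper bound is proved by constructing, near the target, a copula that a mixture can approach only if one of its components does. Such copulas are quantitative versions of the couplings that are determined by their support and margins; see \citet{AKM} for that theory. We build them from the low-discrepancy sets of \citet{ABN}, from space-filling curves, and, in two dimensions, from a multiscale construction. The logarithmic lower bound adapts the Riesz product argument of \citet{Halasz}.

Section~\ref{S:main} states the main results and illustrates them. Section~\ref{S:finite} treats families of a given size, and Section~\ref{S:named} treats families in common use. Section~\ref{S:end} lists what remains open. The proofs are in Appendix~\ref{A:proofs}, apart from the bivariate Wasserstein upper bound, which occupies Appendix~\ref{A:two}.

\section{Approximation properties of mixtures from a general family}\label{S:main}

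Fix $M\ge2$. We identify a copula with its probability measure on $[0,1]^M$, and write $\Pi$ for the independence copula. The symbol $|\cdot|$ denotes the maximum norm. The positive constants $\kappa$ and $K$ depend only on $M$ and may change between occurrences. We use the uniform and Wasserstein distances
\[
d_\infty(C,D)=\sup_u|C(u)-D(u)|,\qquad W(C,D)=\inf_{X\sim C,\ Y\sim D}\E|X-Y|.
\]
Let $\F$ be a nonempty family of copulas and let $\mix\F$ be the set of its finite mixtures. For either distance $\rho$, put $\rho(C,\F)=\inf_{G\in\F}\rho(C,G)$ and
\[
\delta_\rho(\F)=\sup_C\rho(C,\F),\qquad \eps_\rho(\F)=\sup_C\rho(C,\mix\F),
\]
where $C$ ranges over all copulas. These are the worst-case errors before and after mixing. Infinite mixtures lie in the closure of $\mix\F$, so allowing them changes nothing. The largest possible gain from mixing is described by the nondecreasing function
\[
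\omega_\rho(\eps)=\sup\{\delta_\rho(\F):\eps_\rho(\F)\le\eps\}.
\]
We use the subscript $\infty$ when $\rho=d_\infty$.

\subsection{Approximation in the uniform distance}

Points $x_1,\dots,x_n$ have \emph{discrepancy} at most $\Delta$ with respect to $C$ if their empirical distribution function is uniformly within $\Delta$ of $C$. Any such points give a test for all families at once.

\begin{proposition}\label{P:rank}
Suppose that $n$ points have discrepancy at most $\Delta$ with respect to a copula $C$. There is a copula $S$, determined by the ranks of the points, such that every family $\F$ satisfies
\[
d_\infty(C,\F)\le(M+1)\Delta+4(M-1)\,n\,d_\infty(S,\mix\F).
\]
\end{proposition}

The next theorem optimizes this inequality and shows that the outcome is nearly the best possible.

\begin{theorem}\label{T:unif}
For all sufficiently small $\eps>0$,
\[
\kappa\,\eps^{1/2}\Bigl(\log\frac1\eps\Bigr)^{1/2}\le\omega_\infty(\eps)\le K\,\eps^{1/2}\Bigl(\log\frac1\eps\Bigr)^{(2M-1)/4}.
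\]
If $M=2$, the supremum of $d_\infty(\Pi,\F)$ over all families with $\eps_\infty(\F)\le\eps$ has exact order $(\eps\log(1/\eps))^{1/2}$.
\end{theorem}

\begin{note}
The lower bound has a concrete meaning. Delete from the set of bivariate copulas all those at uniform distance less than $\delta$ from independence. Mixtures of the remaining copulas fill the hole to within $K\delta^2/\log(1/\delta)$, and this order cannot be improved.
\end{note}

\begin{corollary}\label{C:dense}
The set $\mix\F$ is uniformly dense among copulas if and only if $\F$ is. If $\F$ is not dense, some copula with a polynomial density is at a positive distance from $\mix\F$, both uniformly and in total variation.
\end{corollary}

\subsection{Approximation in the Wasserstein distance}

The two distances induce the same topology on copulas. The gain from mixing is nevertheless different, because the Wasserstein exponent depends on the dimension.

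\begin{theorem}\label{T:wass}
If $M\ge3$, then for all sufficiently small $\eps>0$,
\[
\kappa\,\eps^{1/M}\le\omega_W(\eps)\le K\,\eps^{1/M}.
\]
If $M=2$, then for every $\eta>0$ there is a constant $K_\eta$ such that, for all sufficiently small $\eps>0$,
\[
\kappa\,\eps^{1/2}\le\omega_W(\eps)\le K_\eta\,\eps^{1/2-\eta}.
\]
\end{theorem}

\subsection{A simple family with the largest Wasserstein exponent}\label{SS:ill}

Divide the cube into $n^M$ equal cells. A \emph{checkerboard copula} has a constant density on each cell. The cell masses of these copulas form a polytope, defined by nonnegativity and $Mn$ marginal equations. Hence each vertex is determined by its support and has at most $Mn$ nonempty cells; see \citet{FV} for uses of this standard fact in optimal transport. Let $\mathcal V_n$ be the family of vertices.

Every copula has the same cell masses as some mixture from $\mathcal V_n$, so
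\begin{equation}\label{E:vertex}
\eps_W(\mathcal V_n)\le1/n,\qquad \eps_\infty(\mathcal V_n)\le M/n.
\end{equation}
A single vertex is much less accurate. Put $t=\frac13(2Mn)^{-1/M}$, which exceeds $1/n$ for large $n$. The $t$-neighborhood of the support of a vertex has volume at most $Mn(3t)^M=1/2$. Therefore
\begin{equation}\label{E:far}
W(\Pi,\mathcal V_n)\ge t/2=\kappa\,n^{-1/M}.
\end{equation}
Theorem~\ref{T:wass} says that no family achieves a better exponent than this one.

\section{Families of a given size}\label{S:finite}

The family that gives the lower bound in Theorem~\ref{T:unif} is very large. If instead the number of members is limited and the members are chosen as well as possible, then mixing gains very little in the uniform distance.

\begin{proposition}\label{P:size}
For large $N$, the infimum of $\eps_\infty(\F)$ over families with at most $N$ members has exact order $\log\log N/\log N$. Some family with at most $N$ members satisfies, without mixing,
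\[
\delta_\infty(\F)\le K(\log\log N)^{M+1/2}/\log N.
\]
\end{proposition}

\section{Mixtures of Archimedean, elliptical and skew-normal copulas}\label{S:named}

A symmetry argument requires a symmetry shared by all the components. Corollary~\ref{C:dense} only requires the family not to be dense, so it applies to skewed families and to unions of families. A \emph{reflection} of a copula is obtained by replacing some coordinates $u_i$ with $1-u_i$.

\begin{corollary}\label{C:named}
Fix an integer $m\ge1$. Let $\F$ consist of all Archimedean, elliptical, extreme-value and skew-normal copulas, the copulas of all mixtures of at most $m$ nonsingular normal distributions, and all reflections of these. Then some copula with a polynomial density is at a positive distance from $\mix\F$, both uniformly and in total variation.
\end{corollary}

In particular, no prior carried by mixtures of skew-normal copulas has full support. The corollary also shows that the order of two operations matters. Copulas of normal mixtures are dense, since normal mixtures are weakly dense. Mixtures of copulas are not dense as long as each component comes from a normal mixture of bounded size.

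\section{Conclusion}\label{S:end}

When every component must be a copula, mixing cannot make a non-dense family dense, and the improvement it can bring is governed by the exponents $1/2$ and $1/M$. This gives a general reason to allow components with non-uniform margins, as \citet{KK} do.

Two questions of lower order remain. We have not determined the worst-case power of the logarithm in Theorem~\ref{T:unif}. The upper bound comes ultimately from Tusn\'ady's coloring problem, whose known upper bound is optimal by \citet{Wei} and \citet{Wengiel}, so better colorings will not improve it. We also do not know whether $\eta$ can be removed from the bivariate case of Theorem~\ref{T:wass}.

\appendix
\section{Proofs}\label{A:proofs}

Copulas give no mass to hyperplanes orthogonal to an axis, so the boundaries of boxes can be ignored.

\begin{proof}[\textbf{Proposition~\ref{P:rank}}]
Let $r_{ij}$ be the rank of $x_j$ in coordinate $i$, with ties broken arbitrarily. Put
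\[
Q_j=\prod_{i=1}^M\Bigl[\frac{r_{ij}-1}n,\frac{r_{ij}}n\Bigr],\qquad U=\bigcup_jQ_j.
\]
The uniform distribution $S$ on $U$ is a copula. If a coordinate value $y$ has rank $l$, the marginal empirical distribution function is at least $l/n$ at $y$ and at most $(l-1)/n$ to its left. Thus $l/n-\Delta\le y\le(l-1)/n+\Delta$, and every point of $Q_j$ is within $\Delta$ of $x_j$.

Let $D$ be any copula. The deficits $1/n-D(Q_j)$ are nonnegative and sum to $D(U^c)$. If $P_n$ is the empirical distribution function of the points and $\mathbf1=(1,\dots,1)$, it follows that
\[
P_n(u-\Delta\mathbf1)-D(U^c)\le D(u)\le P_n(u+\Delta\mathbf1)+D(U^c).
\]
Since $C$ is $1$-Lipschitz in each coordinate,
\begin{equation}\label{E:rank}
d_\infty(C,D)\le(M+1)\Delta+D(U^c).
\end{equation}

A point off the grid hyperplanes lies in $U$ exactly when, for each $i\ge2$, its projection on coordinates $(1,i)$ lies in the projection of $U$. That projection consists of $n$ squares, and the mass of a square is a signed sum of four values of the copula. Hence any mixture $G$ satisfies $G(U^c)\le4(M-1)n\,d_\infty(S,G)$. Some component $D$ of $G$ has $D(U^c)\le G(U^c)$, and \eqref{E:rank} gives the result.
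\end{proof}

\begin{proof}[\textbf{Theorem~\ref{T:unif}, upper bounds}]
By Theorem~1 of \citet{ABN}, for every probability measure on $[0,1]^M$ and every $n\ge2$ there are $n$ points with discrepancy at most $K(\log n)^{M-1/2}/n$. Apply Proposition~\ref{P:rank} with $n=\lceil\eps^{-1/2}(\log(1/\eps))^{(2M-1)/4}\rceil$.

For $M=2$ and $C=\Pi$, the van der Corput sets have discrepancy at most $K(\log n)/n$ \citep{Mat}. In this case take $n=\lceil(\eps^{-1}\log(1/\eps))^{1/2}\rceil$.
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{T:unif}, lower bounds}]
Let $C_*$ be the law of $(U,V,U,\dots,U)$ for independent uniform variables $U,V$. When $M=2$ it equals $\Pi$. For a large integer $L$ put
\[
\theta=10^{-3},\qquad v=4^{-3L},\qquad\delta=\theta^2Lv,\qquad\F=\{D:d_\infty(D,C_*)\ge\delta\}.
\]
We will show that $\eps_\infty(\F)\le\eps_L:=9Lv^2$. This suffices, because $\delta=\frac13\theta^2(L\eps_L)^{1/2}$, $L$ has order $\log(1/\eps_L)$, and $\eps_L/\eps_{L+1}$ is bounded. Only copulas outside $\F$ need to be approximated, so fix a copula $S$ with $d_\infty(S,C_*)<\delta$.

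For $L<s\le2L$, a \emph{rectangle of shape $s$} is a dyadic rectangle in the unit square with width $a_s=4^{-s}$ and height $b_s=v/a_s$. Each shape has $1/v$ rectangles. Their area $v$ is much smaller than $\delta$ when $L$ is large, so closeness to $C_*$ does not directly show that they carry mass.

\emph{Step 1: most rectangles carry mass.} Let $T$ be the margin of $S$ on the first two coordinates, and put $g(x,y)=T(x,y)-xy$, so that $|g|\le\delta$. For a dyadic interval $I$, let $h_I$ equal $-1$ on its left half, $1$ on its right half and $0$ elsewhere. For a dyadic rectangle $R=I\times J$ of area $|R|$, put $h_R=h_I\otimes h_J$. Fubini's theorem gives
\begin{equation}\label{E:haar}
\int gh_R=\int\tau_R\,dT-\frac{|R|^2}{16},\qquad
\tau_R(x,y)=\operatorname{dist}(x,I^c)\operatorname{dist}(y,J^c)\le\frac{|R|}4\mathbf1_R(x,y).
\end{equation}
In particular, if $|R|=v$ and $T(R)\le v/8$, then $|\int gh_R|\ge v^2/32$. Let $\beta$ be the proportion of such rectangles among those of all $L$ shapes.

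Let $f_s=\sum_R\pm h_R$, summed over the rectangles of shape $s$, with signs chosen so that $\int gf_s=\sum_R|\int gh_R|$. Consider a product of several distinct $f$'s, with smallest index $s$ and largest index $s'>s$. It is a signed sum of the $h_R$ over all dyadic rectangles of width $a_{s'}$ and height $b_s$. It therefore has mean zero, and by \eqref{E:haar} its integral against $g$ is at most $a_{s'}b_s/2=4^{s-s'}v/2$ in absolute value.

The Riesz product $\Psi=\prod_s(1+\theta f_s)$ is thus nonnegative with integral one. Expanding $\int g(\Psi-1)\le2\delta$ gives
\[
\frac{\theta L\beta v}{32}\le\theta\sum_s\int gf_s
\le2\delta+\sum_{s<s'}\theta^2(1+\theta)^{s'-s-1}4^{s-s'}\frac v2
\le2\delta+\frac{\theta^2Lv}4.
\]
Hence $\beta\le72\theta=0.072$.

For $R=I\times J$ let $\widehat R=\{z:z_2\in J\text{ and }z_i\in I\text{ for all }i\ne2\}$. Call $R$ \emph{heavy} if $S(\widehat R)\ge v/16$. For $i\ge3$, closeness to $C_*$ gives $S(z_1\in I,\,z_i\notin I)\le4\delta$. Summing over the rectangles of shape $s$,
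\[
\sum_R\bigl(T(R)-S(\widehat R)\bigr)\le4M\delta/a_s\le4ML4^{-L}.
\]
So the proportion of rectangles that have $T(R)>v/8$ and are not heavy is at most $64ML4^{-L}$. For large $L$, the proportion of all rectangles that are not heavy is at most $0.08$.

\emph{Step 2: many disjoint pairs surround a typical point.} For $x\in[0,1)^2$, take the rectangle of shape $s$ containing $x$, and let $R_s^\pm(x)$ be its translates by $\pm(2a_s,2b_s)$. Their points have horizontal distance between $a_s$ and $3a_s$ from $x$. These $2L$ translates are therefore disjoint.

Call $s$ \emph{usable at $x$} if both translates lie in the square and are heavy. For uniform $x$, the expected proportion of unusable shapes is at most $0.16+8\cdot4^{-L}\le1/4$. By Markov's inequality, the set $\Omega$ of points with at least $L/2$ usable shapes has area at least $1/2$.

\emph{Step 3: exchanging second coordinates.} Let $s$ be usable at $x$. Let $\mu^\pm$ be the restriction of $S$ to $\widehat{R_s^\pm(x)}$, scaled down to mass $m=v/16$. Write $\mu^\pm_2$ for its second margin and $\mu^\pm_{-2}$ for its joint margin on the other coordinates. The signed measure
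\[
\sigma_{s,x}=\frac1m\bigl(\mu^-_{-2}\otimes\mu^+_2+\mu^+_{-2}\otimes\mu^-_2\bigr)-\mu^--\mu^+
\]
has zero one-dimensional margins. Its distribution function is bounded by $2m$ and equals $-m$ at $(x_1,x_2,x_1,\dots,x_1)$. It vanishes at $u$ unless
\begin{equation}\label{E:local}
\Bigl|\min_{i\ne2}u_i-x_1\Bigr|\le3a_s\quad\text{and}\quad|u_2-x_2|\le3b_s.
\end{equation}
Indeed, if either quantity lies below its range, all four terms vanish, and if it lies above its range, they cancel in pairs.

For $x\in\Omega$ put $D_x=S+\sum_{s\text{ usable}}\sigma_{s,x}$. This is a copula, because the removed masses lie in disjoint sets. Moreover $d_\infty(D_x,C_*)\ge mL/2-\delta\ge\delta$, so $D_x\in\F$. There are only finitely many different $D_x$, so their average $G$ over $x\in\Omega$ belongs to $\mix\F$. For fixed $u$ and $s$, the points $x$ satisfying \eqref{E:local} have area at most $36v$. Hence
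\[
d_\infty(G,S)\le2\cdot L\cdot36v\cdot2m=9Lv^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Corollary~\ref{C:dense}}]
By Theorem~\ref{T:unif}, $\eps_\infty(\F)=0$ implies $\delta_\infty(\F)=0$, and the converse is trivial. If $\F$ is not dense, the complement of the closure of $\mix\F$ is therefore open and nonempty. It contains a Bernstein copula, since these are uniformly dense \citep{SS}. Total variation dominates the uniform distance.
\end{proof}

The proof of Theorem~\ref{T:wass} for $M\ge3$ needs the following inequality.

\begin{lemma}\label{L:mono}
Let $q:(0,1)\to[0,k]$ be nondecreasing. Any two uniform variables $U,X$ on the same probability space satisfy
\[
\E|q(U)-q(X)|^{1/2}\le7\bigl(k\,\E|U-X|\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the Stieltjes measure of $q$, which has mass at most $k$. For $A>0$ define
\[
t(u)=\max\{t\ge0:\mu([u-t,u+t])\ge A^2t^2\}.
\]
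This function is bounded and upper semicontinuous. Put $w=|q(u)-q(x)|^{1/2}$. If $w>A|u-x|$, then $t=w/A$ is admissible in the maximum. So in all cases $w\le A|u-x|+At(u)$.

Apply Vitali's covering lemma to the intervals $[u-t(u),u+t(u)]$ with $t(u)>0$. It gives disjoint intervals among them, with centers $u_j$ and radii $t_j$, such that each original interval meets one with at least half its radius. Thus $t(u)\le\sum_j2t_j\mathbf1\{|u-u_j|\le3t_j\}$, and
\[
\E\,t(U)\le12\sum_jt_j^2\le12k/A^2.
\]
The required expectation is at most $A\,\E|U-X|+12k/A$. Optimize over $A$.
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{T:wass}}]
The lower bounds follow from \eqref{E:vertex} and \eqref{E:far} with $n=\lceil1/\eps\rceil$. The upper bound for $M=2$ is proved in Appendix~\ref{A:two}. Let $M\ge3$ and $d=M-1$.

There is a map of $[0,1]$ onto $[0,1]^d$ that is H\"older continuous with exponent $1/d$ \citep{Milne}. Running it forwards and backwards gives a $1$-periodic map $h:\mathbb R\to[0,1]^d$ with $h([0,\frac12])=[0,1]^d$ and $|h(s)-h(t)|\le K|s-t|^{1/d}$. The function $\lambda(y)=\min\{t\ge0:h(t)=y\}$ is Borel and takes values in $[0,\frac12]$.

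Let $Z\sim C$, let $k$ be a positive integer, and put
\[
T=\lfloor kZ_1\rfloor+\lambda(Z_2,\dots,Z_M).
\]
Let $q$ be the quantile function of $T$. After enlarging the probability space, we can choose a uniform $U$ with $q(U)=T$. Each interval $[i,i+1)$ with $0\le i<k$ has probability $1/k$ under $T$, so $\lfloor kU\rfloor=\lfloor kZ_1\rfloor$ almost surely. With $g=h\circ q$ we have $g(U)=(Z_2,\dots,Z_M)$. The law $S$ of $(U,g(U))$ is therefore a copula, and $W(S,C)\le1/k$.

Suppose that $\eps_W(\F)\le\eps$. Choose $G\in\mix\F$ and couple $(X,Y)\sim G$ with $(U,g(U))$ at expected distance at most $2\eps$. Here $X$ is the first coordinate, which is uniform. Since $2/d\le1$, Jensen's inequality and Lemma~\ref{L:mono} give
\[
\E|Y-g(X)|\le2\eps+K\bigl(\E|q(U)-q(X)|^{1/2}\bigr)^{2/d}\le2\eps+K(k\eps)^{1/d}.
\]
Some component $D$ of $G$ satisfies the same bound for $\int|y-g(x)|\,dD$. This integral bounds $W(D,S)$, because the map $(x,y)\mapsto(x,g(x))$ sends $D$ to $S$. Thus
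\[
W(C,\F)\le1/k+2\eps+K(k\eps)^{1/d},
\]
and $k=\lceil\eps^{-1/M}\rceil$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proposition~\ref{P:size}}]
The family $\mathcal V_n$ has at most $(n^M+1)^{Mn}$ members and satisfies \eqref{E:vertex}. Proposition~\ref{P:rank} produces at most $(n!)^{M-1}$ different copulas $S$. By \eqref{E:rank} and the discrepancy bound of \citet{ABN}, they approximate every copula to within $K(\log n)^{M-1/2}/n$. Taking $n=\lfloor\kappa\log N/\log\log N\rfloor$ proves both upper bounds.

Now suppose that $\F$ has at most $N$ members and $\eps_\infty(\F)<1/(8n)$. Divide the square of the first two coordinates into $n^2$ equal cells. For each permutation $\sigma$ of $\{1,\dots,n\}$, some copula gives full mass to the cells $(i,\sigma(i))$. Some mixture, and hence some $D\in\F$, gives them mass at least $1/2$.

Under a fixed $D$, at most $4n$ cells have mass at least $1/(4n)$, and no cell has mass above $1/n$. Each permutation served by $D$ must therefore use at least $j=\lceil n/4\rceil$ of these cells. So $D$ serves at most $2^{4n}(n-j)!$ permutations, and
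\[
N\ge2^{-4n}\frac{n!}{(n-j)!}\ge2^{-4n}(3n/4)^{n/4}.
\]
This fails for $n=\lceil K\log N/\log\log N\rceil$ when $K$ is large enough.
\end{proof}

\begin{proof}[\textbf{Corollary~\ref{C:named}}]
Let $n\ge4$ be a power of two with $(n-1)^2>6m$, and put
\[
\Phi(C)=\bigl(C(i/n,j/n,1,\dots,1)\bigr)_{1\le i,j<n}\in\mathbb R^{(n-1)^2}.
\]
Perturbing the cell masses of $\Pi$ shows that the image of all copulas has nonempty interior. By Corollary~\ref{C:dense}, it is enough to show that $\Phi(\F)$ is nowhere dense. Reflections act on the values of $\Phi$ by invertible affine maps, so we can treat each of the listed families separately.

Bivariate margins of Archimedean and elliptical copulas are exchangeable, which confines their images to a hyperplane. Bivariate extreme-value copulas satisfy $C(\frac14,\frac14)=C(\frac12,\frac12)^2$, which confines their images to a quadric.

For the other families we use the Pfaffian closure of the real exponential field \citep{Sp}. It is o-minimal, and it defines every function on a connected open definable set whose gradient is definable and continuously differentiable. Regard a normal distribution function as a function of its upper limits and its nonsingular correlation matrix. Its partial derivatives are normal densities multiplied by lower-dimensional normal distribution functions \citep{Pl}. By induction on the dimension, it is definable.

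Up to location and scale, a bivariate skew-normal law is the law of two coordinates of a centered trivariate normal vector, given that the third is positive \citep{AD}. This family is closed under taking bivariate margins of multivariate skew-normal laws. Inverses of definable functions are definable. So for each remaining family, the image under $\Phi$ is a definable image of a set with at most $6m$ real parameters. It has dimension less than $(n-1)^2$ and is therefore nowhere dense \citep[Chapter~4]{vdD}.
\end{proof}

\section{The bivariate Wasserstein upper bound}\label{A:two}

For $M=2$ the preceding argument gives only the exponent $1/3$. To reach $1/2$ we construct a copula near $C$ under which every Lipschitz function is close to a sum $a(x)+b(y)$, with controlled Lipschitz constants. Such a sum has the same integral under all copulas.

Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,1]^2$ that vanish at the center. Let $\mathcal E$ be the space of bounded real functions on $\mathcal L$, with the supremum norm. For a point $z$, let $[z]\in\mathcal E$ be the evaluation $\chi\mapsto\chi(z)$. Then $\|[z]-[z']\|\le|z-z'|$ and $\|[z]\|\le1/2$. For a rectangle $R$, let $[R]$ be evaluation at its center.

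Let $k$ be a power of two, and divide the square into $k^2$ equal \emph{cells}. A \emph{line} is a row or a column of cells. A \emph{piece} is a triple $(Q,\sigma,\ell)$ consisting of a cell $Q$, a possibly degenerate segment $\sigma\subset\mathcal E$, and a positive number $\ell$ no smaller than the length of $\sigma$. The piece contributes the edge $\sigma$ to the column of $Q$, and the edge $[Q]-\sigma$ to the row of $Q$. The edges contributed to a line form a multigraph whose vertices are their endpoints.

A \emph{frame at resolution $k$} is a finite nonempty list of pieces for which every nonempty multigraph of a line is connected and has $0$ as a vertex. The \emph{load} of a cell is the sum of $\ell$ over its pieces.

\begin{lemma}\label{L:frame}
For each $\eta>0$ there is $K_\eta\ge1$ with the following property. For every $k=2^p\ge2$ and every probability measure $\nu$ on the cells, there is a frame in which each cell $Q$ has load at most $K_\eta k^{1+\eta}\nu(Q)$. Its numbers $\ell$ are bounded below by a positive quantity depending only on $k$ and $\eta$.
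\end{lemma}

\begin{proof}
Fix an integer $n>2/\eta$ and put
\[
B=\lceil k^{1/n}\rceil,\qquad H=(n+1)(p+1)^{2n},\qquad\Lambda=16nH,\qquad\mu_s=\frac{B^{-s}}{\Lambda k}.
\]
The first two steps are a pigeonholing and pruning argument of a kind that is standard in combinatorics.

\emph{Step 1: choosing the scales.} The cells with $\nu(Q)\ge1/(2k^2)$ have total mass at least $1/2$. For such a cell, let $t$ be the least $s\ge0$ with $\nu(Q)\ge\mu_s$; then $t\le n$. For $s<t$, let $\beta_s$ be the least $\beta\in\{0,\dots,p\}$ such that the dyadic portion of height $2^{-\beta}$ of the column of $Q$ that contains $Q$ has mass less than $\mu_s$. Define $\alpha_s$ in the same way from the row of $Q$. Both sequences are nondecreasing.

There are at most $H$ possible lists $(t,(\alpha_s),(\beta_s))$. Choose a set $A$ of cells that share one list and satisfy $\nu(A)\ge1/(2H)$.

For $s<t$, the \emph{stage $s$ rectangles} are the dyadic rectangles of width $2^{-\alpha_s}$ and height $2^{-\beta_s}$. The stage $t$ rectangles are the cells. These partitions are nested, and the \emph{children} of a rectangle are the rectangles of the next stage inside it. For $s<t$, a \emph{stage $s$ bar} is an intersection of a line with a stage $s$ rectangle that contains a cell of $A$.

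Every stage $s$ bar has mass less than $\mu_s$. At most $k2^{\beta_s}$ vertical bars cover $A$, so $2^{\beta_s}>\Lambda B^s/(2H)>B^s$. The same holds for $\alpha_s$. Thus $\alpha_s,\beta_s\ge1$, and stage $s$ rectangles have sides at most $B^{-s}$ for $s<t$. By minimality of $\alpha_s$ and $\beta_s$, each bar is half of a dyadic portion of its line with mass at least $\mu_s$. There are consequently at most $4/\mu_s$ stage $s$ bars.

\emph{Step 2: pruning.} Whenever the remaining cells of $A$ in some stage $s$ bar have positive mass less than $\mu_s/\Lambda$, delete them. Each bar is emptied at most once, so the deleted mass is at most $4n/\Lambda=1/(4H)$. A nonempty set $A'$ remains. Call a rectangle \emph{occupied} if it contains a cell of $A'$, and say that a line is \emph{occupied in $R$} if its intersection with $R$ contains such a cell.

Let $s+1<t$. A line occupied in a stage $s$ rectangle has at least $\mu_s/\Lambda$ of the mass of $A'$ there, and less than $\mu_s/B$ in each child. It is therefore occupied in at least $B/\Lambda$ children.

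\emph{Step 3: covering the lines.} Put $J=\lceil\Lambda\log(4kB)\rceil$, and let $R$ be an occupied rectangle of stage $s<t$. We choose collections $\mathcal K_1,\dots,\mathcal K_B$ of its occupied children such that every line occupied in $R$ is occupied in some member of each collection.

If $s=t-1$, put every occupied child in every collection. Otherwise let each occupied child draw $J$ independent uniform labels from $\{1,\dots,B\}$ and join the corresponding collections. By Step~2, a given line misses a given collection with probability at most $(1-1/B)^{JB/\Lambda}\le1/(4kB)$. There are at most $2k$ lines, so some outcome works. In that outcome each child belongs to at most $J$ collections.

\emph{Step 4: building the pieces.} Put $\ell_s=B^{1-s}$. Let $R$ be an occupied stage $s$ rectangle, and let $v,w\in\mathcal E$ satisfy $\|v-w\|\le\ell_s$. By downward induction on $s$ we construct a list $P(R,v,w)$ of pieces, with cells in $A'\cap R$, that has two properties.
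\begin{enumerate}
\item Each column occupied in $R$ has a connected multigraph containing $v$ and $w$.
\item Each row occupied in $R$ has a connected multigraph containing $[R]-v$ and $[R]-w$.
\end{enumerate}
For $s=t$, use the single piece with cell $R$, the segment from $v$ to $w$, and $\ell=\ell_t$.

For $s<t$, put $v_l=v+(l/B)(w-v)$. For each $l\in\{1,\dots,B\}$ and each $R'\in\mathcal K_l$, put $e=[R']-[R]$, so that $\|e\|\le B^{-s}=\ell_{s+1}$. Include the three lists
\[
P(R',v_{l-1},v_l),\qquad P(R',v_{l-1},v_{l-1}+e),\qquad P(R',v_{l-1}+e,v_l+e).
\]
In a column occupied in $R'$, these lists together give a connected multigraph containing $v_{l-1}$ and $v_l$. In a row occupied in $R'$ they also give a connected multigraph. It contains $[R]-v_{l-1}$ and $[R]-v_l$, because $[R']-e=[R]$. By Step~3, every line occupied in $R$ receives such a multigraph for every $l$. Their union is connected, which proves (1) and (2).

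Finally, take $P(R,0,[R])$ for one occupied stage $0$ rectangle $R$. By (1) and (2) it is a frame. All its pieces have $\ell=\ell_t\ge B^{1-n}$. A cell occurs in it at most $(3J)^nB$ times. Each such cell has $\nu(Q)\ge\mu_t$, so its load is at most
\[
(3J)^nB^{2-t}\le(3J)^nB^2\Lambda k\,\nu(Q).
\]
Here $B^2\le4k^{2/n}$, while $J$ and $\Lambda$ are bounded by powers of $\log(2k)$ times constants depending on $n$. Since $2/n<\eta$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{T:wass}, upper bound for $M=2$}]
Fix a copula $C$, a number $\eta\in(0,1)$, and a power of two $k_0\ge2$. Put $L=K_\eta k_0^{1+\eta}$, with $K_\eta$ from Lemma~\ref{L:frame}. We give each piece $(Q,\sigma,\ell)$ the mass $\ell/L$.

\emph{Step 1: decomposing $C$ into frames.} Start with the residual measure $\nu=C$, and take $k=k_0,k_0/2,\dots,2$ in turn. While $\nu$ has total mass at least $(k/k_0)^{1+\eta}$, apply Lemma~\ref{L:frame} to its normalized cell masses at resolution $k$. The pieces in a cell $Q$ then have total mass at most $\nu(Q)$. Subtract that mass from $\nu$, proportionally within $Q$. Each repetition removes a mass that is bounded below, so the procedure ends.

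Assign any mass that is left to a single piece at resolution $1$, with segment $\{0\}$. This is also a frame, since evaluation at the center of the square is $0$. The pieces at each resolution $k$ have total mass at most $(2k/k_0)^{1+\eta}$.

Choose a piece at random according to its mass, and let $Z'$ be the center of its cell. By construction, $Z'$ can be coupled with $Z\sim C$ so that
\[
\E|Z-Z'|\le\gamma:=\sum_{k=1,2,4,\dots,k_0}\frac{(2k/k_0)^{1+\eta}}{2k}\le\frac{K'_\eta}{k_0}.
\]
Let $\xi$ be a uniformly chosen point on the segment of the chosen piece.

\emph{Step 2: constructing a copula.} For every frame and every column that it uses, reserve a subinterval of $[0,1]$ whose length is the mass of the pieces in that column. Arrange these intervals in increasing order of the horizontal coordinates of the column centers.

The multigraph of such a column is connected, so it has a closed walk from $0$ that traverses every edge exactly twice. Run this walk over the reserved interval, spending time $\ell/(2L)$ on each traversal, at constant speed. The walks begin and end at $0$, so together they define a $2L$-Lipschitz map $a:[0,1]\to\mathcal E$.

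Select one of the two traversals of the chosen piece by a fair coin, and let $X$ be the time at which it passes $\xi$. For a degenerate segment, choose this time uniformly within the traversal. Then $X$ is uniform and $a(X)=\xi$. The variables $X$ and $Z'_1$ are comonotone. Since the monotone coupling is optimal on the line,
\[
\E|X-Z'_1|\le\E|Z_1-Z'_1|\le\gamma.
\]
The same construction for rows gives a uniform $Y$ and a $2L$-Lipschitz map $b$ with $b(Y)=[Z']-\xi$. The law $S$ of $V=(X,Y)$ is thus a copula, and
\begin{equation}\label{E:sum}
a(X)+b(Y)=[Z'],\qquad\E|V-Z'|\le2\gamma.
\end{equation}

\emph{Step 3: selecting a component.} Suppose that $\eps_W(\F)\le\eps$, and choose a mixture $G=\sum_r\pi_rG_r$ from $\F$ with $W(G,S)\le2\eps$. By gluing couplings, we can adjoin a label $I$ and a point $U$ such that $U$ has law $G_r$ given $I=r$, and $\E|U-V|\le2\eps$. For some $r$ with $\pi_r>0$,
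\begin{equation}\label{E:select}
\E\bigl[\,|U-Z'|+4L|U-V|\bigm|I=r\bigr]\le2\gamma+2(4L+1)\eps.
\end{equation}

For $\chi\in\mathcal L$, put $f(x,y)=a(x)(\chi)+b(y)(\chi)$. This function is $4L$-Lipschitz, and $f(V)=\chi(Z')$ by \eqref{E:sum}. Hence
\[
|\chi(U)-f(U)|\le|U-Z'|+4L|U-V|.
\]
Both $G_r$ and $S$ have uniform margins, so $\int f\,dG_r=\int f\,dS=\E\chi(Z')$. It follows that $|\int\chi\,dG_r-\E\chi(Z')|$ is bounded by the right side of \eqref{E:select}. The index $r$ does not depend on $\chi$, so Kantorovich--Rubinstein duality gives
\[
W(G_r,C)\le3\gamma+2(4L+1)\eps\le K''_\eta\bigl(k_0^{-1}+k_0^{1+\eta}\eps\bigr).
\]
Choose $k_0$ within a factor of two of $\eps^{-1/(2+\eta)}$. The bound then has order $\eps^{1/(2+\eta)}\le\eps^{1/2-\eta}$, uniformly in $C$ and $\F$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmad et al.(2010)]{AKM}
Ahmad, N., Kim, H.~K., and McCann, R.~J. (2010). Extremal doubly stochastic measures and optimal transportation. arXiv:1004.4147.

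\bibitem[Aistleitner et al.(2017)]{ABN}
Aistleitner, C., Bilyk, D., and Nikolov, A. (2017). Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127.

\bibitem[Azzalini and Dalla Valle(1996)]{AD}
Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika}, 83:715--726.

\bibitem[Friesecke and V\"ogler(2018)]{FV}
Friesecke, G. and V\"ogler, D. (2018). Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces. arXiv:1801.00341.

\bibitem[Ghosh and Bhandari(2017)]{GB}
Ghosh, P.~P. and Bhandari, S.~K. (2017). Characterization of extreme copulas. arXiv:1709.02472.

\bibitem[Hal\'asz(1981)]{Halasz}
Hal\'asz, G. (1981). On Roth's method in the theory of irregularities of point distributions. In \emph{Recent Progress in Analytic Number Theory}, volume~2, pages 79--94. Academic Press.

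\bibitem[Khaled and Kohn(2017)]{KK}
Khaled, M.~A. and Kohn, R. (2017). On approximating copulas by finite mixtures. arXiv:1705.10440.

\bibitem[Matou\v sek(1999)]{Mat}
Matou\v sek, J. (1999). \emph{Geometric Discrepancy}. Springer.

\bibitem[Mikusi\'nski et al.(1992)]{MST}
Mikusi\'nski, P., Sherwood, H., and Taylor, M.~D. (1992). Shuffles of Min. \emph{Stochastica}, 13:61--74.

\bibitem[Milne(1980)]{Milne}
Milne, S.~C. (1980). Peano curves and smoothness of functions. \emph{Advances in Mathematics}, 35:129--157.

\bibitem[Phelps(2001)]{Phelps}
Phelps, R.~R. (2001). \emph{Lectures on Choquet's Theorem}, second edition. Springer.

\bibitem[Plackett(1954)]{Pl}
Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360.

\bibitem[Sancetta and Satchell(2004)]{SS}
Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. \emph{Econometric Theory}, 20:535--562.

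\bibitem[Speissegger(1999)]{Sp}
Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die reine und angewandte Mathematik}, 508:189--211.

\bibitem[Trutschnig and \'Ubeda-Flores(2026)]{TU}
Trutschnig, W. and \'Ubeda-Flores, M. (2026). The closed convex hull of all associative copulas is a Z-set in the family of all bivariate Schur concave copulas, and related results. arXiv:2610.33646.

\bibitem[van den Dries(1998)]{vdD}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Wei(2026)]{Wei}
Wei, Z. (2026). Tight bounds for Tusn\'ady's problem in the plane. arXiv:2610.08130.

\bibitem[Wengiel(2026)]{Wengiel}
Wengiel, N. (2026). Resolving Tusn\'ady's problem. arXiv:2611.06998.

\bibitem[Wu et al.(2014)]{WWW}
Wu, J., Wang, X., and Walker, S.~G. (2014). Bayesian nonparametric inference for a multivariate copula function. \emph{Methodology and Computing in Applied Probability}, 16:747--763.

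\end{thebibliography}
\end{document}
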